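\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Efficiency of nonparametric e-tests of symmetry:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Vovk and Wang found that the e-value versions of Fisher's permutation test,
  the sign test, and Wilcoxon's signed-rank test
  have Pitman-type efficiencies $1$, $2/\pi$, and $3/\pi$ in the Gaussian model.
  In this paper we derive all three values from one elementary lemma
  about a single random variable, using no limit theorems.
  The proof works with the exactly normalized e-tests
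  and determines the required numbers of observations up to a bounded error.
\end{abstract}

\section{Introduction}

A classical way to measure the cost of a nonparametric test
is to count the extra observations it needs when the data happen to be Gaussian.
The answers for the three best-known tests of symmetry are old:
Pitman's efficiency is $1$ for Fisher's permutation test \cite{Hoeffding},
$2/\pi$ for the sign test, and $3/\pi$ for Wilcoxon's test (see, e.g., \cite{HL}).

Vovk and Wang \cite{VW} defined efficiency for tests based on e-values.
Their main result \cite[Sects.~6--8]{VW} is that the same three numbers appear again,
and they give a separate derivation for each.
For the first two tests they find a likelihood ratio for the signs and expand it.
For Wilcoxon's test they invoke the asymptotic normality of the signed-rank statistic,
under both the null hypothesis and local alternatives,
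and work with the ratio of the two Gaussian densities.
As they note, this disregards the true normalizing constant of the e-test.
Later work includes Koning's theory of optimal e-values for group invariance \cite{Koning}
and a similar efficiency comparison for a sequential median test
by Wang and Ramdas \cite[Appendix~A]{WR},
but we know of no other derivation of the full result.

Our proof rests on the observation that the e-power of each of the three tests
is the expectation of a sum of identically distributed terms.
The dependence between ranks, which is what makes their limit theory nontrivial,
has no effect on such an expectation.
What remains is to maximize a concave function of one variable,
and this is done by looking at its values at three points.

Sects.~\ref{sec:e-testing}--\ref{sec:ARE} describe the setting of \cite{VW}
and state the theorem; the few facts needed are proved along the way.
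The maximization is carried out in Sect.~\ref{sec:lemma},
and in Sect.~\ref{sec:proof} we obtain the theorem
by computing two moments for each e-test.
Sect.~\ref{sec:conclusion} mentions some questions that we leave open.

\section{Basics of e-testing}
\label{sec:e-testing}

We write $\E_\theta$ for expectation
when the observations $Z_1,\dots,Z_n$ are IID $N(\theta,1)$.
An \emph{e-variable} is a measurable function $E$ of the observations,
with values in $[0,\infty]$, such that $\E_0E\le1$.
An \emph{e-test} is a family of e-variables for each $n$.
The \emph{e-power} of $E$ at $\theta$ is $\E_\theta\log E$.
The following fact and its proof are standard.

\begin{lemma}\label{lem:baseline}
  The maximum of $\E_\theta\log E$ over all e-variables $E$ is $n\theta^2/2$.
\end{lemma}

\begin{proof}
  The likelihood ratio $L:=\exp(\theta\sum_iZ_i-n\theta^2/2)$
  is an e-variable with this e-power.
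  For any e-variable $E$ we have $\log E\le\log L+E/L-1$
  and $\E_\theta(E/L)=\E_0E\le1$.
\end{proof}

\section{Three nonparametric e-tests of symmetry}
\label{sec:tests}

We assume that $|Z_1|,\dots,|Z_n|$ are distinct and nonzero, which holds almost surely.
Let $s_i:=\sign Z_i$,
and let $R_i$ be the rank of $|Z_i|$ among them, in increasing order.

Given a statistic $S$ and $\lambda\in\R$,
let $E_\lambda$ be $e^{\lambda S}$ divided by its average
over the $2^n$ ways of changing the signs of the observations.
If the observations are IID and symmetric around $0$,
sign changes preserve their joint distribution, and so $E_\lambda$ has expectation $1$.
The \emph{Fisher-type}, \emph{sign}, and \emph{Wilcoxon} e-tests of \cite{VW}
are the families $(E_\lambda)$ for
\[
  S=\sum_iZ_i,
  \qquad
  S=\sum_i\frac{1+s_i}{2},
  \qquad
  S=\sum_iR_i\,\frac{1+s_i}{2},
\]
respectively.
Adding a constant to $S$ does not change $E_\lambda$,
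and multiplying $S$ by a positive constant only rescales $\lambda$.
We may therefore take $S=\sum_iX_i$, where, respectively,
\[
  X_i:=Z_i,
  \qquad
  X_i:=s_i,
  \qquad
  X_i:=s_iR_i/n.
\]
Changing the sign of $Z_i$ changes the sign of $X_i$ and leaves the other $X_j$ intact.
Hence
\begin{equation}\label{eq:product}
  E_\lambda=\prod_{i=1}^n\frac{e^{\lambda X_i}}{\cosh(\lambda X_i)}.
\end{equation}
Permuting the observations permutes the $X_i$,
so each $X_i$ is distributed as $X:=X_1$.
This gives one exact formula for the e-power of all three e-tests:
\begin{equation}\label{eq:power}
  \E_\theta\log E_\lambda
  =
  n\,\E_\theta\bigl(\lambda X-\log\cosh(\lambda X)\bigr).
\end{equation}

\begin{remark}
  For the Fisher-type e-test, \eqref{eq:product} is \cite[(9)]{VW}.
  It is classical to treat the three statistics as weighted sums of signs,
  and products of this kind with general rank scores
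  are used by Howard and Pimentel \cite{HP}.
\end{remark}

\section{Pitman-type efficiency}
\label{sec:ARE}

Fix a target e-power $\beta>0$.
For $\theta\ne0$, let $n_1(\theta)$ be the smallest $n$
at which some member of a given e-test has e-power at least $\beta$.
Let $n_2(\theta)$ be the same quantity for the family of all e-variables;
by Lemma~\ref{lem:baseline},
\begin{equation}\label{eq:baseline}
  n_2(\theta)=\lceil2\beta/\theta^2\rceil.
\end{equation}
Following \cite[Sect.~5]{VW},
the e-test has \emph{asymptotic relative efficiency} $\kappa$
if $n_2(\theta)/n_1(\theta)\to\kappa$ for every $\beta>0$.
The limit is taken as $\theta\downarrow0$ in the one-sided case
and as $\theta\to0$ in the two-sided case.

\begin{theorem}\label{thm:main}
  The Fisher-type, sign, and Wilcoxon e-tests have asymptotic relative efficiencies
  $\kappa=1$, $2/\pi$, and $3/\pi$, respectively, both one-sided and two-sided.
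  More precisely, for each $\beta>0$,
  \begin{equation}\label{eq:main}
    n_1(\theta)=\frac{2\beta}{\kappa\theta^2}+O(1)
    \quad\text{as }\theta\to0.
  \end{equation}
  In the one-sided case this remains true if only $\lambda>0$ are allowed.
\end{theorem}

The three efficiencies are Vovk and Wang's result.
The bounded error in \eqref{eq:main}, in place of $o(\theta^{-2})$,
is a by-product of our proof.

\section{The largest e-power}
\label{sec:lemma}

The next lemma maximizes the right-hand side of \eqref{eq:power}.

\begin{lemma}\label{lem:main}
  Let $X$ be a random variable with $\mu:=\E X\ne0$, $v:=\E X^2$, and $w:=\E X^4<\infty$,
  and suppose that $\delta:=3w\mu^2/v^3\le1$.
  Then
  \[
    f(\lambda):=\E\bigl(\lambda X-\log\cosh(\lambda X)\bigr)
  \]
  attains its maximum over $\R$ at a point of the same sign as $\mu$, and
  \[
    \frac{\mu^2}{2v}\le\max f\le(1+\delta)\frac{\mu^2}{2v}.
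  \]
\end{lemma}

\begin{proof}
  The second derivative $1-\tanh^2x$ of $\log\cosh x$ is positive,
  so $f$ is concave.
  It also lies between $1-x^2$ and $1$, so integrating twice gives
  \begin{equation}\label{eq:cosh}
    x^2/2-x^4/12\le\log\cosh x\le x^2/2.
  \end{equation}
  For the rescaled function $h(t):=(2v/\mu^2)f(t\mu/v)$ this yields
  \[
    2t-t^2\le h(t)\le2t-t^2+\delta t^4/18.
  \]
  Thus $h(0)=0$, $h(1)\ge1$, and $h(2)<1$.
  Being concave, $h$ attains its maximum in $(0,2)$,
  where the right-hand side is at most $1+\delta$.
\end{proof}

\begin{remark}
  The ingredients of this proof are well known.
  The upper bound in \eqref{eq:cosh}
  underlies de la Pe\~na's e-variable \cite[Lemma~6.1]{delaPena},
  discussed in \cite[Sect.~4]{VW}.
  The expression $\mu^2/(2v)$ is the usual quadratic approximation
  to the optimal growth rate in Kelly betting.
  Localizing an optimum by convexity is a standard device; see, e.g., \cite{HjortPollard}.
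  The closest classical calculation is Klotz's \cite{Klotz}.
  There a Legendre transform of an average of $\log\cosh$
  arises as the large-deviation rate of a signed-rank statistic,
  and Pitman's efficiency is recovered as the alternative approaches the null hypothesis.
\end{remark}

\section{Asymptotic efficiency of the three e-tests}
\label{sec:proof}

In this section we prove Theorem~\ref{thm:main}.
Let $0<|\theta|\le1$, and let $\mu,v,w$ be the moments of $X$ under $\E_\theta$.
The constants implied by $O(\cdot)$ never depend on $n$ or $\theta$.

\subsection*{The Fisher-type and sign e-tests}

For $X=Z_1$ we have $\mu=\theta$, $v=1+\theta^2$, and $w=3+6\theta^2+\theta^4$.
For $X=s_1$ we have $v=w=1$ and $\mu=g(\theta)$, where
\[
  g(\theta)
  :=
  \frac{1}{\sqrt{2\pi}}\int_{-\theta}^{\theta}e^{-z^2/2}\,\mathrm{d}z
  =
  \theta\bigl(\sqrt{2/\pi}+O(\theta^2)\bigr).
\]

\subsection*{Wilcoxon's e-test}

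Now $X=s_1R_1/n$.
The rank $R_1$ is uniform on $\{1,\dots,n\}$ for every $\theta$, so $w\le1$ and
\[
  v=\frac{(n+1)(2n+1)}{6n^2}=\frac13+O(1/n).
\]
To find $\mu$, write $R_1=1+\sum_{j=2}^n\ind\{|Z_j|<|Z_1|\}$.
A sum of two numbers has the sign of the one that is larger in absolute value:
\[
  \sign(Z_1+Z_j)=s_1\ind\{|Z_j|<|Z_1|\}+s_j\ind\{|Z_1|<|Z_j|\}.
\]
(This is the classical link between signed ranks and pairwise sums,
usually attributed to Tukey; it is also behind the mean used in \cite{VW}.)
The two terms on the right have equal expectations,
and the left-hand side has expectation $g(\sqrt2\,\theta)$
because $(Z_1+Z_j)/\sqrt2\sim N(\sqrt2\,\theta,1)$.
Therefore,
\[
  \mu
  =
  \frac1n\,g(\theta)+\frac{n-1}{2n}\,g(\sqrt2\,\theta)
  =
  \theta\bigl(1/\sqrt\pi+O(\theta^2+1/n)\bigr).
\]

\subsection*{The number of observations}

In all three cases $\mu$ has the sign of $\theta$,
$|\mu|\le|\theta|$, $v\ge1/3$, $w\le10$, and
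\[
  \mu^2/v=\theta^2\bigl(\kappa+O(\theta^2+1/n)\bigr),
\]
with $\kappa=1$, $2/\pi$, and $3/\pi$, respectively.
In particular, $\delta=O(\theta^2)$,
so for small $|\theta|$ Lemma~\ref{lem:main} applies to all $n\ge1$ at once.
By \eqref{eq:power}, the largest e-power $\Pi_n:=\max_\lambda\E_\theta\log E_\lambda$
is attained at a $\lambda$ of the same sign as $\theta$
(so the restriction $\lambda>0$ costs nothing in the one-sided case), and
\begin{equation}\label{eq:Pi}
  2\Pi_n/\theta^2=n\bigl(\kappa+O(\theta^2)\bigr)+O(1).
\end{equation}
For small $|\theta|$ this shows that $\Pi_1<\beta$ and that $\Pi_n\to\infty$ as $n\to\infty$.
Hence $n_1=n_1(\theta)$ is finite and $\Pi_{n_1-1}<\beta\le\Pi_{n_1}$.
Applying \eqref{eq:Pi} at both ends of this inequality, we obtain
\[
  n_1
  =
  \frac{2\beta/\theta^2+O(1)}{\kappa+O(\theta^2)}
  =
  \frac{2\beta}{\kappa\theta^2}+O(1),
\]
where the last constant depends on $\beta$.
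This is \eqref{eq:main},
and together with \eqref{eq:baseline} it gives $n_2(\theta)/n_1(\theta)\to\kappa$.
\qed

\section{Directions of further research}
\label{sec:conclusion}

\subsection*{Other models and scores}

Neither \eqref{eq:power} nor Lemma~\ref{lem:main} relies on the observations being Gaussian
or on the particular weights attached to the signs.
For other location models and other rank scores
they again reduce the problem to moments of $X$, provided the fourth moment stays bounded.
The Fisher-type e-test with heavier tails would need a different estimate of the remainder.

\subsection*{Mixtures over the parameter}

The definition in Sect.~\ref{sec:ARE} lets $\lambda$ depend on $\theta$.
In practice one would rather average $E_\lambda$ over $\lambda$,
and a notion of efficiency involving mixtures is suggested in \cite[Sect.~9]{VW}.
The logarithm of such an average is no longer a sum over the observations,
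so our argument does not cover it.

\end{document}
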